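# Fault detection and isolation with more faults than sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the geometric approach to fault detection and isolation (FDI), a single full-order observer must send the $q$ faults of a linear system into independent output subspaces. This takes at least $q$ sensors. We ask how many sensors such an observer needs if only every $k$ of the subspaces must be independent ($2\le k\le q$), which suffices when at most $k/2$ faults occur together. First, for an observable system with $p$ independent sensors and observability index $\nu$, we show that one stable observer handles any number of generic fault directions if $k\nu\le p$. If $k\nu>p$, no observer handles sufficiently many. Next, we show that a generic system with $n\ge k$ states needs $\Theta(\min\{q,\sqrt{kn}\})$ sensors, and we find the exact number unless $q$ is within a constant factor of $\sqrt{kn}$. For zero/nonzero/arbitrary patterns, we prove that solvability for all members forces the Hamming bound for binary codes. For $k=2$, the largest number of faults over all patterns is exactly $2^p-1$. Finally, we give a graph-theoretic condition for networks with generic fault directions.

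## I. Introduction

The subject of this paper is the number of sensors needed for FDI in linear time-invariant systems. The detection filter of Beard [1] and Jones [2], put in geometric form by Massoumnia [3], is an observer that confines the effect of each fault to its own subspace of the output space. Rapisarda, Everts and Camlibel [4] studied such filters for systems on graphs. Jia, Trentelman and Camlibel [5] reduced their existence to a rank test on a $p\times q$ matrix, and derived conditions under which all members of a structured system pass this test.

The test can be passed only if $p\ge q$, because all faults are allowed to occur together. Often, however, many faults are possible while few are active. It is then natural to ask how many sensors the same observer needs.

It is an old observation that pairwise independent subspaces suffice for single faults. The use of repeated observer eigenvalues to accommodate additional fault directions is also classical, under the name of output stationarity [1], [2]. Other approaches change the diagnostic device: [6] uses banks of residual generators with coding sets, and [7] recovers sparse faults from whole trajectories under a spark condition. Our lower bounds do not apply to those devices. For one observer whose output is decoded instantaneously, we know of no earlier determination of the number of sensors. The difficulty is that all small sets of faults must be separated by the same gain, so testing them one by one is not enough.

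The contributions are as follows.

1. For an observable pair $(C,A)$ with $C$ of full row rank, and sufficiently many generic fault directions, we prove that every $k$ faults can be separated by a common gain if and only if $k\nu\le p$. The gain is explicit, stabilizing, and independent of the directions.
2. For generic systems we obtain a square-root law. If $q\le\sqrt{kn/6}$, then $q$ sensors are still needed. For large $q$, the number needed is exactly the least $p$ with $p\lfloor p/k\rfloor\ge n$.
3. We show that a structured system that is solvable for all its members yields a binary linear code. Over all patterns and state dimensions, the least number of sensors is $\Theta(k\log(2q/k))$, and it equals $\lceil\log_2(q+1)\rceil$ for $k=2$.

Section II fixes notation and states the problem. Sections III, IV and V contain the three contributions in turn. Section VI gives a graph-theoretic condition, and Section VII concludes.

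## II. Preliminaries and problem statement

The $i$th column of a matrix $M$ is $M_i$. The terms *almost all* and *generic* refer to Lebesgue measure.

Our impossibility proofs for generic data count dimensions over $\mathbb C$, in the tradition of [8]. Sets defined by rank conditions, and their polynomial images, are constructible. The dimension of a constructible set is at most the dimension of such an image plus the largest dimension of a fiber. A constructible subset of $\mathbb C^N$ that contains a real set of positive measure has dimension $N$.

### A. Observable pairs

Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$ form an observable pair. Its *observability index* $\nu$ is the least $j$ such that $\bigcap_{l<j}\ker CA^l=\{0\}$. It does not change when $A$ is replaced by $A+GC-\lambda I$. It is at least $\lceil n/p\rceil$, and at most the degree of the minimal polynomial of any $A+GC$. If $p\le n$, almost all pairs have $\operatorname{rank}C=p$ and $\nu=\lceil n/p\rceil$.

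If $\operatorname{rank}C=p$, the dual Brunovský form [9] provides lengths $\ell_1,\dots,\ell_p\ge1$ with maximum $\nu$, and a basis $\{e_{a,j}:1\le a\le p,\ 1\le j\le\ell_a\}$ of $\mathbb R^n$, such that
$$Ae_{a,j}=e_{a,j-1},\qquad Ce_{a,j}=0\qquad(j\ge2),\tag{1}$$
and the vectors $y_a=Ce_{a,1}$ form a basis of $\mathbb R^p$.

### B. The geometric approach with few simultaneous faults

Consider the system $(A,L,C)$ given by
$$\dot x=Ax+Lf,\qquad y=Cx,$$
with fault $f\in\mathbb R^q$, and the observer $\dot{\hat x}=(A+GC)\hat x-Gy$. Let $\mathcal V_i$ be the smallest $(A+GC)$-invariant subspace containing $L_i$, and put $U_i=C\mathcal V_i$. If $\hat x(0)=x(0)$, the innovation $r=C\hat x-y$ stays in the sum of those $U_i$ for which $f_i\not\equiv0$.

**Definition 1.** Let $2\le k\le q$. The family $\{U_i\}_{i=1}^q$ is *$k$-independent* if its members are nonzero and the sum of any $k$ of them is direct. The *$k$-FDI problem* is solvable for $(A,L,C)$ if some $G\in\mathbb R^{n\times p}$ makes this family $k$-independent.

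If at most $k/2$ faults occur, then $r(t)$ has a unique decomposition $\sum_i r_i(t)$ with $r_i(t)\in U_i$ and at most $k/2$ nonzero terms. Moreover, $r_i\not\equiv0$ only if $f_i\not\equiv0$. Solvability clearly requires $k\le p$. The case $k=q$ is the FDI problem of [3], [5].

The *index* $d_i$ is the least $d\ge1$ with $CA^{d-1}L_i\ne0$. By [5, Theorem 2], the FDI problem is solvable if and only if all indices exist and
$$R=\begin{bmatrix}CA^{d_1-1}L_1&\cdots&CA^{d_q-1}L_q\end{bmatrix}$$
has full column rank. Applying this to each set of $k$ faults gives a necessary condition.

**Proposition 2.** If the $k$-FDI problem is solvable, then all indices exist and any $k$ columns of $R$ are linearly independent.

### C. Structured systems and the problem

A pattern matrix has entries in $\{0,*,?\}$, which stand for zero, nonzero and arbitrary real numbers. The structured system $(\mathcal A,\mathcal L,\mathcal C)$ consists of all $(A,L,C)$ conforming to three such matrices. Following [5], we call its $k$-FDI problem solvable if the problem is solvable for every member.

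**Problem 1.** Determine how many sensors the $k$-FDI problem requires, for generic systems and for structured systems.

## III. A necessary and sufficient condition for solvability with many generic faults

Throughout this section, $(C,A)$ is observable and $\operatorname{rank}C=p$. We begin by constructing the gain.

**Lemma 3.** Let $k\nu\le p$ and $\lambda\in\mathbb R$. There are $G$ and $x_1,\dots,x_k\in\mathbb R^n$ such that $N=A+GC-\lambda I$ satisfies $N^\nu=0$, and the $k\nu$ vectors $CN^jx_i$, $0\le j<\nu$, are linearly independent.

*Proof.* Take the basis (1) for $(C,A-\lambda I)$. By the choice of $G$ we can prescribe the vectors $Ne_{a,1}$ freely, while $Ne_{a,j}=e_{a,j-1}$ for $j\ge2$. Select $k$ disjoint groups of $\nu$ chains, and put $Ne_{a,1}=0$ on the remaining chains.

Within a group, number the chains $1,\dots,\nu$ so that $\ell_1\le\dots\le\ell_\nu$. Put
$$Ne_{a,1}=\begin{cases}e_{a+1,1}&\text{if }a<\nu\text{ and }\ell_{a+1}\le a,\\0&\text{otherwise.}\end{cases}$$
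In the second case $N^{\ell_a}$ annihilates chain $a$. In the first case $N^{\ell_a+\nu-a}$ annihilates it, and $\ell_a\le\ell_{a+1}\le a$. Hence $N^\nu=0$.

Call $a$ *long* if $\ell_a\ge a$, and note that $1$ is long. For a long $a$, let $a'$ be the next long index, or $\nu+1$ if there is none. Then $CN^{j-1}e_{a,a}$ equals $y_j$ for $a\le j<a'$ and vanishes otherwise. Thus $x=\sum_{a\text{ long}}e_{a,a}$ satisfies $CN^{j-1}x=y_j$ for $j=1,\dots,\nu$. Taking this vector in each group proves the lemma. ∎

For the converse we must control all gains. Let $G$ be complex, put $F=A+GC$, and write its minimal polynomial as $\prod_{\alpha=1}^\mu(s-\lambda_\alpha)$. Define
$$\pi_\alpha(s)=\prod_{\beta\le\alpha}(s-\lambda_\beta),\qquad X_\alpha=\ker\pi_\alpha(F),\qquad m_\alpha=\dim X_\alpha/X_{\alpha-1},$$
with $\pi_0=1$. Then $m_\alpha\ge1$ and $\sum_\alpha m_\alpha=n$.

Let $K(x)$ be the $p\times\mu$ matrix with columns $K_\alpha(x)=C\pi_{\alpha-1}(F)x$, and put $U(x)=\operatorname{im}K(x)$, so that $U_i=U(L_i)$. For $x\in X_\alpha$, the columns of $K(x)$ after the $\alpha$th vanish, and $\pi_{\alpha-1}(F)x\in\ker(F-\lambda_\alpha I)$. By observability, $C$ is injective on this eigenspace. Hence $W_\alpha=K_\alpha(X_\alpha)$ has dimension $m_\alpha$, and in particular $m_\alpha\le p$. Finally, put
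$$B(x)=\{\alpha:K_\alpha(x)\notin\operatorname{span}\{K_\beta(x):\beta>\alpha\}\},\qquad\gamma_\alpha(x)=\dim(U(x)\cap W_\alpha).$$
Note that $|B(x)|=\dim U(x)$.

The next lemma compares the conditions imposed on the fault directions with the freedom available in the gain.

**Lemma 4.** Suppose that the $k$-FDI problem is solvable for a set of $L\in\mathbb R^{n\times q}$ of positive measure. Then there are complex $G$ and $L$, and an ordering of the $\lambda_\alpha$, such that $\{U_i\}$ is $k$-independent and
$$\sum_{i=1}^q\ \sum_{\alpha\notin B(L_i)}\big(m_\alpha-\gamma_\alpha(L_i)\big)\ \le\ \sum_{\alpha=1}^\mu\big(m_\alpha(p-m_\alpha)+1\big).\tag{2}$$

*Proof.* Consider all complex $(G,\lambda_1,\dots,\lambda_\mu,L)$ as above for which $\{U_i\}$ is $k$-independent. Partition them according to $\mu$, the coincidences among the $\lambda_\alpha$, and the values of all $m_\alpha$, $B(L_i)$ and $\gamma_\alpha(L_i)$. There are finitely many parts, all constructible, so some part $\mathcal Z$ has dimension at least $nq$. We bound $\dim\mathcal Z$ in two steps.

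*The gains.* On $\mathcal Z$, the Jordan form of $F$ is fixed apart from its eigenvalues. The $m_\alpha$ are the numbers $\dim\ker(F-\lambda I)^j-\dim\ker(F-\lambda I)^{j-1}$ that are nonzero. By Frobenius' formula [10, Ch. VIII], the centralizer of $F$ has dimension $\sum m_\alpha^2$. The matrices of this Jordan type therefore form a set of dimension at most $n^2-\sum m_\alpha^2+\mu$.

The map $(S,G)\mapsto S(A+GC)S^{-1}$, for invertible $S$, is a submersion. It suffices to check this at $S=I$, where the derivative is $\dot SF-F\dot S+\dot GC$. A matrix $Z$ that annihilates all these matrices under the trace pairing satisfies $FZ=ZF$ and $CZ=0$. Then $CF^jZ=0$ for all $j$, so $Z=0$.

Thus the nonempty fibers of the map have dimension $np$. It follows that the gains occurring in $\mathcal Z$ form a set of dimension at most $np-\sum m_\alpha^2+\mu$, which is the right-hand side of (2). Each gain admits only finitely many orderings of the $\lambda_\alpha$.

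*The directions.* Fix $G$ and the ordering. Each $L_i$ lies in a constructible set $\Sigma$ on which $B(x)=B$ and $\gamma_\alpha(x)=\gamma_\alpha$ are constant. Take a complex manifold of dimension $\dim\Sigma$ inside $\Sigma$, and let $T$ be its tangent space at a point $x$. The map $K$ is linear and has constant rank on $\Sigma$. Hence any $c\in\ker K(x)$ extends to a kernel vector along curves in the manifold, and differentiation gives
$$K(\dot x)c\in U(x)\qquad\text{for all }\dot x\in T.$$
If $\alpha\notin B$, we can choose $c$ with $c_\alpha=1$ and $c_\beta=0$ for $\beta<\alpha$. For $\dot x\in T\cap X_\alpha$ we then obtain
$$K_\alpha(\dot x)=K(\dot x)c\in U(x)\cap W_\alpha.$$
The kernel of $K_\alpha$ on $X_\alpha$ is $X_{\alpha-1}$. So $(T\cap X_\alpha)/(T\cap X_{\alpha-1})$ has dimension at most $\gamma_\alpha$ if $\alpha\notin B$, and at most $m_\alpha$ in any case. Summing over $\alpha$ gives
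$$\dim\Sigma\le n-\sum_{\alpha\notin B}(m_\alpha-\gamma_\alpha).$$

Adding the bounds for $G,L_1,\dots,L_q$ and using $\dim\mathcal Z\ge nq$ yields (2). ∎

We can now state the main result of this section. Put
$$b=\lfloor p/k\rfloor,\qquad\Delta=\max\{0,\ pb+1-n\}.$$

**Theorem 5.** Let $(C,A)$ be observable with $\operatorname{rank}C=p$, and let $k\ge2$.

(i) If $k\nu\le p$, then for each $\lambda\in\mathbb R$ there is a gain $G$ that places all eigenvalues of $A+GC$ at $\lambda$ and solves the $k$-FDI problem for every $q\ge k$ and almost all $L\in\mathbb R^{n\times q}$.

(ii) If $k\nu>p$ and $q\ge(5+2\Delta)p$, then the $k$-FDI problem is unsolvable for almost all $L\in\mathbb R^{n\times q}$. In particular, this holds whenever $n>p\lfloor p/k\rfloor$ and $q\ge5p$.

*Proof.* For (i), take $G$ from Lemma 3. Then $U_i$ is spanned by the vectors $CN^jL_i$, $0\le j<\nu$. For any set of $k$ faults, some maximal minor of the resulting $p\times k\nu$ matrix is a nonzero polynomial in $L$, again by Lemma 3. Almost all $L$ avoid the zeros of these finitely many polynomials.

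For (ii), we may assume $k\le p$, so $1\le b\le p-1$. Suppose the claim is false, and take the data of Lemma 4. We have $\mu\ge\nu>b$. Let $H$ consist of $b$ indices $\alpha$ with the largest $m_\alpha$, and put
$$\tau=\sum_{\alpha\notin H}m_\alpha,\qquad m^*=\max_{\alpha\notin H}m_\alpha.$$
Then $1\le m^*\le\tau$.

On the right of (2), a term with $\alpha\in H$ is at most $(p-1)(p-m_\alpha)+1$, and any other term is at most $pm_\alpha$. The right-hand side is therefore at most
$$b+(p-1)(pb-n+\tau)+p\tau\ \le\ \big((p-1)\Delta+2p-1\big)\tau.\tag{3}$$

We turn to the left of (2), where all terms are nonnegative. By $k$-independence, at most $k-1$ of the $U_i$ have dimension greater than $b$. Put $Q=q-k$ and select $Q+1$ faults with $|B(L_i)|\le b$. Let $j_\alpha$ be the number of selected faults with $\alpha\in B(L_i)$, so that $\sum_\alpha j_\alpha\le(Q+1)b$.

The $U_i$ intersect pairwise trivially. Hence, for each $\alpha$, at most one fault has $\gamma_\alpha(L_i)>m_\alpha/2$. Twice the left-hand side of (2) is therefore at least
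$$\begin{aligned}\sum_\alpha m_\alpha\max\{0,Q-j_\alpha\}&\ge\sum_{\alpha\in H}m^*(Q-j_\alpha)+\sum_{\alpha\notin H}(m_\alpha Q-m^*j_\alpha)\\&\ge Q\tau-m^*b\ \ge\ (q-k-b)\tau.\end{aligned}$$
Comparing with (3) and using $k+b\le kb+1\le p+1$, we get $q\le2(p-1)\Delta+5p-1$, a contradiction.

Finally, $n>pb$ implies both $\nu>b$ and $\Delta=0$. ∎

With $\lambda<0$, the observer in (i) is stable, so the effect of an initial error decays. In (ii), any $p$ columns of $R=CL$ are independent for almost all $L$. Thus every set of $p$ faults admits a detection filter, although no common gain exists. In particular, Proposition 2 has no converse.

Some lower bound on $q$ is needed in (ii), even when $q>p$.

**Example 1.** Let $n=q=3$ and $p=k=2$. For a generic $L$ we may change basis so that $L=I$, and $\ker C$ is then spanned by a vector $v$ without zero entries. Choose a diagonal $\Lambda$ with $\Lambda v=Av$. Then $\Lambda=A+GC$ for some $G$, and the spaces $U_i=\operatorname{im}C_i$ are three distinct lines. So the problem is solvable, although $k\nu=4>p$.

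## IV. The number of sensors for a generic system $(A,L,C)$

We now show that, when $n$ is large compared with $p^2/k$, a generic system does not admit even one more fault than it has sensors.

Let $\sigma$ be the left shift on sequences in $\mathbb C^p$. For a subspace $U\subseteq\mathbb C^p$, let $U^{\mathbb N}$ be the space of sequences with terms in $U$. We use only $\sigma$-invariant spaces of dimension at most $n$. Their elements satisfy recurrences of order at most $n$, and are determined by their first $2n$ terms. Families of such spaces can thus be regarded as constructible subsets of finite-dimensional Grassmannians.

**Lemma 6.** Fix a $\sigma$-invariant space $\mathcal K$ and a subspace $U$. The spaces $\mathcal K+\mathcal E$ of dimension $\dim\mathcal K+j$, where $\mathcal E\subseteq U^{\mathbb N}$ is $\sigma$-invariant, form a family of dimension at most $j\dim U$.

*Proof.* The case $j=0$ is trivial. Otherwise choose $h\in\mathcal E\setminus\mathcal K$ representing an eigenvector of $\sigma$ on $\mathcal E/(\mathcal E\cap\mathcal K)$, with eigenvalue $\lambda$. Then $(\sigma-\lambda)h$ lies in $\mathcal K_U=\mathcal K\cap U^{\mathbb N}$.

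On $U^{\mathbb N}$, the map $\sigma-\lambda$ is surjective with kernel of dimension $\dim U$. Hence $(\sigma-\lambda)^{-1}\mathcal K_U/\mathcal K_U$ has dimension $\dim U$. The invariant space $\mathcal K+\mathbb Ch$ is determined by $\lambda$ and a line in this quotient, that is, by $\dim U$ parameters. Induction on $j$ finishes the proof. ∎

**Theorem 7.** Let $k\ge2$, $q>p$ and $kn\ge6p^2$. Then the $k$-FDI problem is unsolvable for almost all $(A,L,C)$.

*Proof.* We may assume $k\le p$ and, by discarding faults, $q=p+1$. Suppose that the problem is solvable on a set of positive measure.

*Reduction to Markov parameters.* For almost all $(A,L,C)$, the triple $(A+GC,L,C)$ is minimal for every $G$. Indeed, fix an observable $(C,A)$. For each $\lambda$, the row vectors $\xi$ such that $\xi(A-\lambda I)$ lies in the row space of $C$ form a space of dimension at most $p$. The left eigenvectors of all the matrices $A+GC$ thus form a projective family of dimension at most $p$. The matrices $L$ annihilated by one of them form a set of dimension at most $p+q(n-1)<nq$.

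Let $\mathcal Y$ be the set of complex minimal triples $(F,L,C)$ for which the spaces $U_i=\operatorname{span}\{CF^jL_i:j\ge0\}$ are $k$-independent. The map $(F,L,C,G)\mapsto(F-GC,L,C)$ on $\mathcal Y\times\mathbb C^{n\times p}$ has an image of full dimension. Hence $\dim\mathcal Y\ge n^2+nq$.

A minimal triple is determined up to similarity by the sequences $h_i=(CF^jL_i)_{j\ge0}$. So the tuples $(h_1,\dots,h_q)$ arising from $\mathcal Y$ form a family of dimension at least $nq$. After passing to one part of a finite constructible partition, we may assume that all dimensions introduced below are constant.

*The invariant spaces.* By minimality, the shifts of the $h_i$ span a space $\mathcal H$ of dimension $n$. It is the sum of the invariant spaces $\mathcal H_i=\mathcal H\cap U_i^{\mathbb N}$. Put
$$u_i=\dim U_i,\qquad u=\max_iu_i\le p-1,\qquad J=\{i:u_i\le p/2\}.$$
At most one index lies outside $J$, and none does if $p=2$. Hence $|J|\ge3$. Let $n'=\dim\sum_{i\in J}\mathcal H_i$.

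Number the faults so that $\mathcal H_1,\mathcal H_2,\mathcal H_3$ have the largest dimensions among the $\mathcal H_i$ with $i\in J$. Let $\mathcal D=\mathcal H_3\cap(\mathcal H_1\oplus\mathcal H_2)$ and $d=\dim\mathcal D$. Since $U_3$ meets $U_1$ and $U_2$ trivially, the two termwise projections of $U_1\oplus U_2$ map $\mathcal D$ injectively onto invariant spaces $\mathcal D_1\subseteq\mathcal H_1$ and $\mathcal D_2\subseteq\mathcal H_2$. In particular, $2d\le n'$.

*Counting parameters.* We choose the data in four stages.

1. The spaces $U_i$ depend on at most $P=\sum_iu_i(p-u_i)$ parameters.
2. By Lemma 6, $\mathcal D$ then depends on at most $dp/2$ parameters. It determines $\mathcal D_1\oplus\mathcal D_2$.
3. Starting from $\mathcal D_1\oplus\mathcal D_2$, add the $\mathcal H_i$ with $i\in J$, and then the remaining one if there is one. By Lemma 6, $\mathcal H$ depends on at most $(n'-2d)p/2+(n-n')u$ further parameters.
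4. Choose $h_i\in\mathcal H_i$. The dimensions of $\mathcal H_1,\mathcal H_2,\mathcal H_3$ add up to at most $n'+d$, so the average of $\dim\mathcal H_i$ over $J$ is at most $(n'+d)/3\le n$. This stage therefore contributes at most $p(n'+d)/3+n$ parameters.

The total is at least $n(p+1)$. Rearranging gives
$$(n-n')(p-u)+\frac{p(n'+d)}6\le P.\tag{4}$$

Suppose first that $p-u\ge p/6$. By $k$-independence, the average of the $u_i$ is at most $p/k$. Since every $u_i\ge1$, (4) gives $np/6\le(p-1)(p+1)p/k$. Thus $kn<6p^2$.

Suppose next that $p-u<p/6$. Omit one space of dimension $u$. Any $k-1$ of the other $p$ spaces have total dimension at most $p-u$. So (4) gives
$$n(p-u)\le p(p-u)+\frac{p^2(p-u)}{k-1},$$
and hence $kn\le kp+2p^2\le3p^2$. Both cases contradict the hypothesis. ∎

Let $p^*$ be the least $p$ such that the $k$-FDI problem is solvable for almost all systems with $n$ states, $q$ faults and $p$ sensors. Define
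$$\bar p=\min\{p:\ p\lfloor p/k\rfloor\ge n\}.$$
Since $p=k\lceil\sqrt{n/k}\,\rceil$ is admissible here, $\sqrt{kn}\le\bar p<\sqrt{kn}+k$.

**Theorem 8.** Let $2\le k\le\min\{n,q\}$. Then
$$\min\{q,\sqrt{kn/6}\}\ \le\ p^*\ \le\ \min\{q,\bar p\}.$$
Moreover, $p^*=q$ if $q\le\sqrt{kn/6}$, and $p^*=\bar p$ if $q\ge5\bar p$.

*Proof.* We have $\bar p\le n$, and $n\le p\lfloor p/k\rfloor$ is equivalent to $k\lceil n/p\rceil\le p$. So Theorem 5(i) gives $p^*\le\bar p$. If $p=q\le n$, then $R=CL$ is generically invertible, so $p^*\le q$ by [5, Theorem 2]. This proves the upper bound.

The lower bound, and with it the first equality, follows from Theorem 7. The second equality follows from Theorem 5(ii), applied to each $p<\bar p$. ∎

**Example 2.** Let $n=q=5000$ and $L=I$, so that every state may fail, and let $(C,A)$ be generic. Theorem 8 applies, because any invertible $L$ becomes $I$ after a change of basis. The FDI problem of [5] requires $5000$ sensors. The $2$-FDI problem, which locates any single fault, requires exactly $100$.

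## V. An algebraic condition for solvability of the $k$-FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$

By Theorem 5(i), a fixed number of sensors can serve arbitrarily many generic faults. We now show that no pattern achieves this for all its members.

The bound we obtain for $k=2$ also occurs in Boolean network tomography [11], where it follows by counting subsets of sensors. That argument is not available here: in [5, Example 2], two faults reach the same sensors and yet are separated in every member. Instead, we realize the pattern in characteristic two and transfer dependencies back to $\mathbb R$.

The *graph* of $(\mathcal A,\mathcal L,\mathcal C)$ has a node for each fault, state and sensor. It has an edge $v\to w$ when the entry of $\mathcal L$, $\mathcal A$ or $\mathcal C$ in row $w$ and column $v$ is $*$ or $?$.

**Theorem 9.** If the $k$-FDI problem is solvable for $(\mathcal A,\mathcal L,\mathcal C)$, then there is a $p\times q$ matrix over $\mathbb F_2$ in which any $k$ columns are independent. Consequently,
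$$\sum_{j=0}^{\lfloor k/2\rfloor}\binom qj\le2^p.\tag{5}$$

*Proof.* Let $\delta(v)$ be the distance from $v$ to the set of sensors. It is finite for every fault, by Proposition 2. Keep only the nodes at finite distance and the edges $v\to w$ with $\delta(w)=\delta(v)-1$. The resulting graph is acyclic.

For nonzero edge weights $c_{wv}$ in a field, let $M(c)$ be the $p\times q$ matrix whose $(a,i)$ entry is the sum, over all paths from fault $i$ to sensor $a$, of the products of the weights.

Real weights $c$ extend to a member $(A,L,C)$ by giving the discarded edges weight $1$. For this member, $CA^jL_i=0$ for $j<\delta(i)-2$, and $CA^{\delta(i)-2}L_i=M(c)_i$. Thus every nonzero column of $M(c)$ is the corresponding column of $R$.

*A realization over $\mathbb F_4=\{0,1,\omega,1+\omega\}$.* We choose weights, and nonzero vectors $z_v\in\mathbb F_2^p$, in order of increasing $\delta(v)$. The sensors receive the unit vectors. Let any other node $v$ have out-neighbors $w_1,\dots,w_l$.

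- If $\sum_jz_{w_j}\ne0$, give all its outgoing edges weight $1$, and let $z_v$ be this sum.
- Otherwise, give the first edge weight $1+\omega$ and the others weight $\omega$, and let $z_v=z_{w_1}$.

In both cases $z_v=\sum_jc_{w_jv}z_{w_j}$. So the columns of $M(c)$ are the nonzero binary vectors $z_i$ of the faults. We claim that any $k$ of them are independent over $\mathbb F_2$.

*Transfer to $\mathbb R$.* Suppose that $\sum_{i\in J}z_i=0$ with $1\le|J|\le k$, and fix $i_0\in J$. Define vectors $\xi_v\in\mathbb F_4^2$ as follows. Fault $i_0$ receives $(1,1)$, the other faults in $J$ receive $(1,0)$, and the remaining faults receive $0$. At every other node $w$, put
$$\xi_w=\sum_{v\to w}c_{wv}\xi_v.\tag{6}$$
At sensor $a$ this gives $\xi_a=\big(\sum_{i\in J}M(c)_{ai},\,M(c)_{ai_0}\big)$. Hence every sensor has value $(0,0)$ or $(0,1)$, and the latter occurs.

The five lines through the origin of $\mathbb F_4^2$ are spanned by $(1,0)$, $(0,1)$, $(1,1)$, $(1,\omega)$ and $(1,1+\omega)$. Replace the nonzero vectors on these lines by the real vectors $(1,0)$, $(0,1)$, $(1,1)$, $(1,2)$ and $(1,3)$, respectively, and replace $0$ by $0$. Write $\hat\xi_v$ for the result. The rank of a family of plane vectors depends only on the number of distinct lines its members span, so all ranks are preserved.

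Fix a node $w$ that is not a fault. Since all coefficients in (6) are nonzero, each member of the family $\xi_w,(\xi_v)_{v\to w}$ lies in the span of the others. The same is therefore true of $\hat\xi_w,(\hat\xi_v)_{v\to w}$. The space of real linear relations in this family is thus contained in no coordinate hyperplane, and so it contains a relation with all coefficients nonzero. After normalization,
$$\hat\xi_w=\sum_{v\to w}\hat c_{wv}\hat\xi_v,\qquad\hat c_{wv}\in\mathbb R\setminus\{0\}.$$
Doing this for every $w$ assigns exactly one weight to each edge.

The values at the faults and sensors have not changed. Therefore $\sum_{i\in J}M(\hat c)_i=0$ and $M(\hat c)_{i_0}\ne0$. The nonzero columns indexed by $J$ are then dependent columns of the matrix $R$ of a member, contradicting Proposition 2. This proves the claim.

Finally, the sums of at most $\lfloor k/2\rfloor$ of the $z_i$ are distinct elements of $\mathbb F_2^p$, which gives (5). ∎

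**Corollary 10.** Among all structured systems with $q$ faults and a solvable $k$-FDI problem, the least number of sensors is $\lceil\log_2(q+1)\rceil$ for $k=2$. For $2\le k\le q$ it is $\Theta(k\log(2q/k))$.

*Proof.* The lower bounds follow from (5). For the upper bounds, take $n=p$ and $\mathcal A=0$, and let $\mathcal C$ be diagonal with entries $*$. With $G=0$, it suffices that any $k$ columns of every $L$ conforming to $\mathcal L$ be independent.

For $k=2$, take distinct nonzero columns from $\{0,*\}^p$. For general $k$, there is a family of $O(k\log(2q/k))$ subsets of $\{1,\dots,q\}$ such that each nonempty set of at most $k$ elements meets some member in exactly one element [12], [13]. Use these subsets as the supports of the rows of a $\{0,*\}$-pattern $\mathcal L$. No nonempty set of at most $k$ elements can then be the support of a vector in $\ker L$. ∎

## VI. A graph-theoretic condition for solvability with generic faults

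To apply Theorem 5 to a network known only through $(\mathcal A,\mathcal C)$, we need to bound its observability index. We use a color change rule as in [14] and count rounds, as is done for the propagation time of zero forcing [15].

1. At the start, the sensors are black and the states are white.
2. In each round, the *active* nodes are those that were black when the round began. As long as some active node $w$ has exactly one white in-neighbor $v$, and the edge $v\to w$ comes from a $*$ entry, color $v$ black.

**Theorem 11.** Suppose that every $C$ conforming to $\mathcal C$ has rank $p$, and that all states are black after $\rho$ rounds. Let $(A,C)$ be any pair conforming to $(\mathcal A,\mathcal C)$.

(i) If $k\rho\le p$, then one stable observer solves the $k$-FDI problem for every $q\ge k$ and almost all $L\in\mathbb R^{n\times q}$.

(ii) If $k\rho>p$, $\rho=\lceil n/p\rceil$ and $q\ge5p$, then the problem is unsolvable for almost all $L\in\mathbb R^{n\times q}$.

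*Proof.* Let $\mathcal N_j=\bigcap_{l<j}\ker CA^l$, with $\mathcal N_0=\mathbb R^n$. We show by induction that every $x\in\mathcal N_j$ vanishes on the states that are black after round $j$.

For $j\ge1$ we have $Cx=0$ and $x,Ax\in\mathcal N_{j-1}$. So $x$ vanishes on the states colored in earlier rounds, and the row of $C$ or $A$ belonging to any active node annihilates $x$. Each color change in round $j$ therefore forces $x_v=0$.

It follows that $(C,A)$ is observable with $\nu\le\rho$. Both statements now follow from Theorem 5. ∎

**Example 3.** Let the states form a grid with $p$ rows and $\ell$ columns, with $*$ edges in both directions between neighbors and $?$ on the diagonal of $\mathcal A$. Place a sensor on each node of the first column. Round $j$ colors column $j$, so $\rho=\ell=n/p$. For every choice of weights, and for $q\ge5p$ generic fault directions, the $k$-FDI problem is solvable if and only if $k\ell\le p$.

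## VII. Conclusion

We have studied how many sensors a single detection filter needs when only a few faults occur together. For sufficiently many generic fault directions, the exact condition is $k\nu\le p$. For generic systems, the number of sensors has order $\min\{q,\sqrt{kn}\}$. If solvability is required for all members of a structured system, the best patterns need $\Theta(k\log(2q/k))$ sensors.

The exact value of $p^*$ remains open for $\sqrt{kn/6}<q<5\bar p$, where Example 1 shows that it can be smaller than $\min\{q,\bar p\}$. We have also not characterized solvability for a prescribed nongeneric $L$, nor examined the sensitivity of the filters to noise.
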